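# Sound and Complete Causal Discovery over Clusters: Counterexamples and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery over clusters asks which causal relationships between groups of variables are determined by the conditional independencies between those groups. The main theorem of Anand, Ribeiro, Tian, Hripcsak and Bareinboim (NeurIPS 2025) states that their algorithm CLOC is sound and complete for this task. We show that this theorem is false as stated: both claims fail on four clusters. We then give a short proof of a corrected theorem. We characterize the cluster DAGs that can produce a given collection of independencies, and obtain an algorithm that finds exactly the orientations those independencies determine. Finally, we give a single polynomial-time orientation rule that is sound, and complete for the information carried by unshielded triplets. The proofs start from the definition of d-separation and do not use the completeness of Meek's rules.

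## 1 Introduction

Constraint-based causal discovery recovers the features shared by all causal diagrams with the observed independencies. For individual variables without latent confounding, the PC algorithm with Meek's rules does this exactly [8, 15]. When variables are grouped, the object of interest is a cluster DAG, or C-DAG [1], and only independencies between whole clusters are tested.

Anand et al. [2] observe that PC can misorient edges in this setting. They annotate C-DAGs with independence arcs, separation marks and connection marks, and propose the algorithm CLOC. Their main result [2, Theorem 3] asserts that CLOC is *sound* (every edge it orients is correct) and *complete* (it orients every edge whose direction is common to the equivalence class).

Consider, however, the DAG $z_1\leftarrow x\leftarrow w\to y\to z_2$, where $z_1,z_2$ form a cluster $Z$ and the other clusters are singletons. The cluster graph is a four-cycle. Independence tests show that $W$, $X$ and $Y$ are non-colliders on it, so acyclicity forces $X\to Z\leftarrow Y$. CLOC orients nothing.

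**The published theorem therefore has no proof, and what we prove is a corrected version.** We keep the setting of causal sufficiency, faithfulness and an admissible partition. We change the algorithm, and we let cluster sizes vary within an equivalence class. Proposition 1 shows that both changes are needed. Our guarantees concern adjacencies and orientations. We do not recover the marks of [2] or its arcs on shielded triplets.

**Summary of Contributions**

1. In Section 2, we show that CLOC is neither sound nor complete. For the equivalence class defined in [2], no procedure using only cluster-level independencies can be both (Proposition 1).
2. In Section 3, we characterize the C-DAGs that can produce the observed independencies (Theorem 1) and derive a sound and complete algorithm (Theorem 2). We also give one orientation rule that is complete relative to the independence arcs (Theorem 3).

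### 1.1 Related work and Preliminaries

The loss of faithfulness under grouping is studied in [11, 19]. Cluster sizes are known to matter for inference in cyclic C-DAGs [20]. CLOC is used in later work [3, 13]. We know of no other proof of its guarantee and no earlier refutation. The argument in [2] reduces completeness to Meek's theorem [8], whose original proof has a gap repaired in [18]. The reduction fails because Meek's theorem needs the collider status of every unshielded triplet. Teh, Sadeghi and Soo [16] already note, for individual variables, that acyclicity can settle a triplet of unknown status. All numbered references to [2] are to the conference version.

Our proofs adapt several known ideas:

- reading d-separation from walks [7, 14], and projecting connections to clusters [1];
- realizing dependencies one at a time and combining the results [5];
- classifying triplets using all separators [12], and locating minimal separators among ancestors [17];
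- the latest appearance record from automata theory [6];
- sink elimination [4], and the related greedy treatment of AND/OR precedence constraints [10].

**Notation.** Fix a set $\mathbf C$ of $n$ cluster names. Variables $x,x_1,x_2,\dots$ belong to cluster $X$, and boldface letters denote sets of clusters. A variable is *in* $\mathbf S$ if its cluster is. For a finite DAG $G$ whose variables are partitioned into nonempty clusters named by $\mathbf C$, the graph $G_{\mathbf C}$ has an edge $X\to Y$, for $X\ne Y$, when a variable of $X$ is a parent of a variable of $Y$. If $G_{\mathbf C}$ is acyclic, so that the partition is admissible, we call $G$ a *system* and $G_{\mathbf C}$ its *C-DAG*. A triplet $\langle X,Z,Y\rangle$ is *unshielded* if $X,Y$ are distinct nonadjacent neighbors of $Z$.

**Independencies.** For distinct $X,Y$ and $\mathbf S\subseteq\mathbf C\setminus\{X,Y\}$, a path in $G$ from $X$ to $Y$ is *active* given $\mathbf S$ if its non-colliders are outside $\mathbf S$ and its colliders are ancestors of $\mathbf S$. Each variable is its own ancestor. If no such path is active, we write $X\perp Y\mid\mathbf S$ and call $\mathbf S$ a *separator*. Otherwise $X\not\perp Y\mid\mathbf S$ is a *dependence*. The table of these statements is $I(G)$. It determines all d-separations between sets of clusters, since these are defined pair by pair.

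We assume that the observed cluster-level independencies are exactly $I=I(G^*)$, where $G^*$ is the true system. Every DAG has a distribution whose independencies are exactly its d-separations [9], so all examples below can occur.

**Walks.** A walk may repeat vertices and edges. An *$\mathbf S$-walk*, over variables or clusters, is a walk on which each inner position is a collider if and only if its vertex is in $\mathbf S$. The following standard fact is proved in Appendix A. All other proofs are in Appendix B.

**Lemma 1.** *In a system, $X\not\perp Y\mid\mathbf S$ if and only if there is an $\mathbf S$-walk from a variable of $X$ to a variable of $Y$.*

## 2 Independence arcs: what triplets of clusters reveal

### 2.1 Reading structure from separators

A dependence created by conditioning does not identify a collider over clusters. In the system $x\to z_1\leftarrow m\to y\leftarrow z_2$, we have $X\perp Y$ and $X\not\perp Y\mid Z$, yet $X\to Z\to Y$ is an unshielded chain. We therefore keep the three arc names of [2], but define them using all separators.

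**Definition 1 (Independence arcs).** An unshielded triplet $\langle X,Z,Y\rangle$ is

1. *marginally-connecting* if $Z$ belongs to some inclusion-minimal separator of $X,Y$;
2. *conditionally-connecting* if $Z$ belongs to no separator of $X,Y$;
3. *never-connecting* otherwise.

**Lemma 2.** *In any system, two clusters are adjacent if and only if they have no separator. Marginally-connecting triplets are non-colliders, and conditionally-connecting triplets are colliders.*

In particular, $I$ determines the skeleton $H$ of the true C-DAG.

### 2.2 Counterexamples

Definitions 9 and 10 of [2] compare systems on the same variables with the same partition. We call the resulting equivalence class the *fixed-size class*.

**Example 1:** Let $G_1$ be $z_1\leftarrow x\leftarrow w\to y\to z_2$. The separators of $X,Y$ are $\{W\}$ and $\{W,Z\}$. The only separator of $W,Z$ is $\{X,Y\}$. All other pairs are adjacent.

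**Example 2:** Consider

$$G_2:\ y_2\leftarrow x\to z\leftarrow y_1\to w,\qquad G_3:\ z_2\to x\leftarrow y_2\to z_1\leftarrow y_1\to w .$$

Both C-DAGs consist of an acyclic triangle on $X,Y,Z$ and the edge $Y\to W$. In both systems, $X\not\perp W\mid\mathbf S$ exactly when $\mathbf S=\{Z\}$, and $Z\perp W\mid\mathbf S$ exactly when $Y\in\mathbf S$. Thus $I(G_2)=I(G_3)$. The first has $X\to Z$ and the second has $Z\to X$.

**Proposition 1.** *CLOC is incomplete on $G_1$. With separators searched in order of size, it is unsound on $G_3$. Both failures occur whether or not cluster sizes are fixed. Moreover, no procedure whose output depends only on $I$ is both sound and complete for the fixed-size class.*

The other two theorems of [2] also fail as stated.

**Example 3:** Let $G_4$ be $x\to z_1\to w\leftarrow z_2\leftarrow y$. The only cluster path from $X$ to $Y$ is $\langle X,Z,Y\rangle$, and it is never-connecting. No variable of $Z$ is a collider, so [2, Definition 6] gives it no connection mark. The criterion in [2, Definition 8] then declares $X\perp Y\mid W$, which is false. This contradicts [2, Theorem 1].

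Now replace $z_2\to w$ by $z_2\to z_1$. In both systems, $X,Y$ are dependent only given $\{W\}$, and $W$ is separated from $X$ or $Y$ exactly by the sets containing $Z$. Only the new system has the connection mark $\oplus_W$. Hence marks are not determined by $I$, contrary to [2, Theorem 2].

## 3 Cluster CPDAGs and learning

### 3.1 Equivalence classes of C-DAGs

By Proposition 1, an algorithm that only tests clusters has to allow for systems of any size.

**Definition 2 (Cluster CPDAG).** Let $[I]$ be the set of C-DAGs of all systems $G$ with $I(G)=I$. The *cluster CPDAG* has skeleton $H$, and it has the directed edge $X\to Y$ exactly when every member of $[I]$ does.

This definition ranges over infinitely many systems. To test a candidate C-DAG, we ask that each dependence be carried by a walk, and that no segment of that walk create an unobserved dependence.

**Definition 3 (Witness).** A set $\mathbf A\subseteq\mathbf C$ is *$\mathbf S$-linked* if $X\not\perp Y\mid\mathbf T$ holds in $I$ for all distinct $X,Y\in\mathbf A$ and all $\mathbf T\subseteq\mathbf C\setminus\{X,Y\}$ that agree with $\mathbf S$ on $\mathbf A\setminus\{X,Y\}$. An *$\mathbf S$-witness* in an orientation of $H$ is an $\mathbf S$-walk in which every contiguous segment visits an $\mathbf S$-linked set of clusters.

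Linkedness is read directly from $I$.

**Theorem 1. [Characterization of the equivalence class]** *An acyclic orientation $D$ of $H$ belongs to $[I]$ if and only if, for every dependence $X\not\perp Y\mid\mathbf S$ of $I$, it contains an $\mathbf S$-witness from $X$ to $Y$.*

**Example 4:** In $x\to z_1\to q_1\to r\leftarrow q_2\leftarrow z_2\leftarrow y$, the dependence $X\not\perp Y\mid R$ has the witness $X,Z,Q,R,Q,Z,Y$. Every witness for it must visit $R$. Otherwise $\emptyset$ would agree with $\{R\}$ on its clusters, and linkedness would contradict $X\perp Y$. A visit to $R$ is a collider, so every member of $[I]$ has $Q\to R$.

### 3.2 A sound and complete learning algorithm

Witnesses may repeat clusters, but finding one takes only bounded memory. The *record* of a walk lists its distinct clusters in order of last visit. For a list $\rho$ of distinct clusters, let $\rho\cdot Y$ be obtained by deleting $Y$, if present, and appending it. Given $D$ and $\mathbf S$, the move from $\rho$ to $\rho\cdot Y$ is *allowed* if:

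1. $Y$ is adjacent to the last entry $Z$ of $\rho$;
2. if $\rho$ has a penultimate entry $X$ (possibly $X=Y$), then $X\to Z\leftarrow Y$ holds in $D$ if and only if $Z\in\mathbf S$;
3. every suffix of $\rho\cdot Y$ is an $\mathbf S$-linked set.

> **Algorithm 1: Learning the cluster CPDAG**
>
> 1. Test all statements $X\perp Y\mid\mathbf S$. Form $H$ by joining the pairs with no separator.
> 2. Keep an acyclic orientation $D$ of $H$ if, for every dependence $X\not\perp Y\mid\mathbf S$, a list ending in $Y$ is reachable from the list $(X)$ by allowed moves.
> 3. Return $H$, directing the edges on which all kept orientations agree.

**Theorem 2. [Soundness and completeness]** *Algorithm 1 returns the cluster CPDAG. Thus every edge it orients is correct, and no sound procedure depending only on $I$ orients any other edge. It uses $\binom n2 2^{n-2}$ tests and $2^{O(n\log n)}$ further steps, regardless of the number of variables. If every cluster has at least $n^2 2^n n!$ variables, it is also complete for the fixed-size class of [2].*

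### 3.3 A single orientation rule

The information in the arcs alone can be extracted much faster. Let $K$ consist of the edges $X\to Z\leftarrow Y$ of all conditionally-connecting triplets, together with any correct orientations supplied as background knowledge. Call $Z\in\mathbf U$ *removable from* $\mathbf U$ if

- $K$ has no edge from $Z$ to a member of $\mathbf U$, and
- $Z$ is not the middle of a marginally-connecting triplet with both ends in $\mathbf U$.

$\mathscr R$: For each cluster $Y$, start from $\mathbf U=\mathbf C$ and delete removable clusters other than $Y$, one at a time, for as long as possible. Call the remaining set $\mathbf U_Y$. Orient $X\to Y$ for every neighbor $X$ of $Y$ in $\mathbf U_Y$.

**Theorem 3. [Soundness and completeness relative to the arcs]** *Rule $\mathscr R$ orients $X\to Y$ if and only if this edge occurs in the C-DAG of every system that has the skeleton and arcs of $G^*$ and respects $K$.*

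Given the arcs, $\mathscr R$ runs in polynomial time. In Example 1, $\mathbf U_Z=\mathbf C$, so it finds the collider that CLOC misses. It does not replace Algorithm 1: the arcs in Example 4 also permit the orientation directed away from $R$.

## 4 Conclusions

The soundness and completeness theorem for CLOC is false, but sound and complete discovery over clusters is possible. The proof has two steps: walks over variables project to witnesses, and witnesses unroll into a system. The exact algorithm is superexponential in the number of clusters, so it establishes what can be learned and is not a scalable method. The polynomial rule is complete only relative to the arcs. Both assume exact independence tests, and neither uses cluster sizes, which can force further orientations when clusters are small.

## References

[1] T. V. Anand, A. H. Ribeiro, J. Tian, E. Bareinboim. Causal effect identification in cluster DAGs. *AAAI*, 2023.

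[2] T. V. Anand, A. H. Ribeiro, J. Tian, G. Hripcsak, E. Bareinboim. Causal discovery over clusters of variables in Markovian systems. *NeurIPS*, 2025.

[3] Y. Chikahara. Fairness under graph uncertainty: achieving interventional fairness with partially known causal graphs over clusters of variables. arXiv:2602.23611, 2026.

[4] D. Dor, M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. UCLA technical report, 1992.

[5] D. Geiger, J. Pearl. Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics*, 1993.

[6] Y. Gurevich, L. Harrington. Trees, automata, and games. *STOC*, 1982.

[7] J. T. A. Koster. Marginalizing and conditioning in graphical models. *Bernoulli*, 2002.

[8] C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 1995.

[9] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

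[10] R. H. Möhring, M. Skutella, F. Stork. Scheduling with AND/OR precedence constraints. *SIAM Journal on Computing*, 2004.

[11] P. Parviainen, S. Kaski. Learning structures of Bayesian networks for variable groups. arXiv:1508.07753, 2015.

[12] J. Ramsey, J. Zhang, P. Spirtes. Adjacency-faithfulness and conservative causal inference. *UAI*, 2006.

[13] A. M. Samad, W. Zhang, A. H. Ribeiro. GO-based clustering for learning cluster-level causal gene regulatory networks. arXiv:2610.06042, 2026.

[14] R. D. Shachter. Bayes-Ball: the rational pastime. *UAI*, 1998.

[15] P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

[16] K. Z. Teh, K. Sadeghi, T. Soo. Localised natural causal learning algorithms for weak consistency conditions. arXiv:2402.14775, 2024.

[17] J. Tian, A. Paz, J. Pearl. Finding minimal d-separators. UCLA technical report, 1998.

[18] A. Venkateswaran, E. Perković. Towards complete causal explanation with expert knowledge. arXiv:2407.07338, 2024.

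[19] J. Wahl, U. Ninad, J. Runge. Foundations of causal discovery on groups of variables. *Journal of Causal Inference*, 2024.

[20] C. Yvernes et al. Relaxing partition admissibility in Cluster-DAGs: a causal calculus with arbitrary variable clustering. arXiv:2511.01396, 2025.

## List of Appendices

- A. Additional Background
- B. Proofs
- C. Further discussion on faithfulness

## A Additional Background

**Lemma 1.** *In a system, $X\not\perp Y\mid\mathbf S$ if and only if there is an $\mathbf S$-walk from a variable of $X$ to a variable of $Y$.*

*Proof.* Take an active path. At each collider outside $\mathbf S$, insert a trip down a shortest directed path to $\mathbf S$ and back. The result is an $\mathbf S$-walk.

Conversely, suppose an $\mathbf S$-walk exists. Among walks with the same ends whose non-colliders are outside $\mathbf S$ and whose colliders are ancestors of $\mathbf S$, take a shortest. If a variable $v$ occurs twice, cut out the closed walk between the two occurrences. Only the merged occurrence needs checking, and only if it is inner.

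If it is a non-collider, so was one of the original occurrences, and $v$ is outside $\mathbf S$. If it is a collider, follow the deleted part from its start while its edges point forward. By acyclicity this stops before the return to $v$, at a collider of the original walk (possibly the first occurrence of $v$). So $v$ is an ancestor of $\mathbf S$. Both cases contradict minimality, so the shortest walk is an active path. ∎

## B Proofs

**Lemma 2.** *In any system, two clusters are adjacent if and only if they have no separator. Marginally-connecting triplets are non-colliders, and conditionally-connecting triplets are colliders.*

*Proof.* An edge between variables of $X$ and $Y$ is active given any set. Now let $X,Y$ be nonadjacent. Fix a topological order of the clusters, say with $X$ before $Y$, and let $\mathbf B$ be the clusters before $Y$ other than $X$. Every variable on a walk is an ancestor of an end or of a collider. Hence

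$$\text{for }\mathbf T\subseteq\mathbf B,\text{ every }\mathbf T\text{-walk from }X\text{ to }Y\text{ stays in }\mathbf B\cup\{X,Y\}.\tag{1}$$

A shortest $\mathbf B$-walk from $X$ to $Y$ would have at least one inner variable, and by (1) all its inner variables would be in $\mathbf B$. The last of these would be a collider, giving an edge from $Y$ to an earlier cluster. So $\mathbf B$ is a separator. The middle of a non-collider $\langle X,Z,Y\rangle$ lies in $\mathbf B$, so that triplet is not conditionally-connecting.

If $\mathbf S$ is a separator, so is $\mathbf S\cap\mathbf B$, because by (1) every $(\mathbf S\cap\mathbf B)$-walk from $X$ to $Y$ is an $\mathbf S$-walk. Thus minimal separators lie in $\mathbf B$. The middle of a collider $\langle X,Z,Y\rangle$ comes after $Y$, so that triplet is not marginally-connecting. ∎

**Proof of Proposition 1 (counterexamples).**

*Incompleteness.* By Lemma 2, every system with table $I(G_1)$ has the same four-cycle as its skeleton, with non-colliders at $W,X,Y$. Its C-DAG has a sink, which must be $Z$. So all these systems have $X\to Z\leftarrow Y$.

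In $G_1$, adding the middle of a triplet to any separator of its ends gives a separator. Hence line 9 of [2, Algorithm 2] finds no conditionally-connecting arc. There are no shielded triplets, so lines 15–27 do nothing. Of the orientation rules of [2], $\mathscr R_0$ needs a conditionally-connecting arc, $\mathscr R_1$–$\mathscr R_4$ need an edge that is already directed, and $\mathscr R_5$ needs a cluster with three neighbors. CLOC therefore orients no edge.

*Unsoundness.* On $G_3$, CLOC records $\mathrm{SepSet}(X,W)=\emptyset$ and $\mathrm{SepSet}(Z,W)=\{Y\}$. It marks $\langle Z,Y,W\rangle$ marginally-connecting. Since $X\perp W\mid Y$, it marks $\langle X,Y,W\rangle$ never-connecting. The shielded triplet $\langle X,Z,Y\rangle$ thus meets the condition in line 21 of [2, Algorithm 2]. As $Z\notin\mathrm{SepSet}(X,W)$ and $X\not\perp W\mid Z$, lines 22–23 orient $X\to Z\leftarrow Y$. The true edge is $Z\to X$.

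(Line 22 also conditions on $\mathrm{SepSet}(X,Y)$, although $X,Y$ are adjacent. Reading this as empty, or as a misprint for $\mathrm{SepSet}(X,W)$, gives the same test.)

*Impossibility.* Take any system in the fixed-size class of $G_2$, so that $X,Z,W$ are singletons. By Lemma 2, $x$ and $z$ are adjacent. Since $Z\not\perp W$, there is a collider-free walk from $z$ to $w$. An edge $x\leftarrow z$ would extend it to a collider-free walk from $x$ to $w$, contradicting $X\perp W$. So a complete procedure must output $X\to Z$ on $I(G_2)$. A sound procedure cannot output it on the identical input $I(G_3)$. ∎

**Theorem 1.** *An acyclic orientation $D$ of $H$ belongs to $[I]$ if and only if, for every dependence $X\not\perp Y\mid\mathbf S$ of $I$, it contains an $\mathbf S$-witness from $X$ to $Y$.*

*Proof.* First let $D=G_{\mathbf C}$ with $I(G)=I$, and let $X\not\perp Y\mid\mathbf S$. Lemma 1 gives an $\mathbf S$-walk $\omega$ in $G$ from $X$ to $Y$. Replace each maximal run of variables from one cluster by that cluster. This gives a walk $\pi$ in $D$.

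An inner run in $\mathbf S$ is a single collider, since consecutive positions cannot both be colliders. An inner run outside $\mathbf S$ has no collider, so its two boundary edges do not both point into it. Thus $\pi$ is an $\mathbf S$-walk.

Let $\mathbf A$ be the set visited by a segment of $\pi$. Let $X',Y'\in\mathbf A$ be distinct, and let $\mathbf T\subseteq\mathbf C\setminus\{X',Y'\}$ agree with $\mathbf S$ on $\mathbf A\setminus\{X',Y'\}$. In the corresponding segment of $\omega$, take a shortest piece with one end in $X'$ and the other in $Y'$. Its inner variables lie in $\mathbf A\setminus\{X',Y'\}$, so it is a $\mathbf T$-walk. By Lemma 1, $X'\not\perp Y'\mid\mathbf T$. Hence $\pi$ is a witness.

Conversely, choose a witness for each dependence. *Unroll* it into a path by creating a new variable for each position, placing that variable in the cluster visited there, and directing the edges as in $D$. Let $G$ be the disjoint union of these paths and one isolated variable per cluster. Then $G_{\mathbf C}$ is a subgraph of $D$, so $G$ is a system. Every dependence of $I$ holds in $G$, along its own path.

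Suppose $X\not\perp Y\mid\mathbf T$ in $G$. An active path is a segment of some unrolled $\mathbf S$-witness. Let $\mathbf A$ be the set of clusters it visits. Its colliders have no children in $G$, so an inner variable is in $\mathbf T$ exactly when it is a collider, and hence exactly when it is in $\mathbf S$. So $\mathbf T$ agrees with $\mathbf S$ on $\mathbf A\setminus\{X,Y\}$. Since $\mathbf A$ is $\mathbf S$-linked, $X\not\perp Y\mid\mathbf T$ holds in $I$.

Therefore $I(G)=I$. By Lemma 2, $G_{\mathbf C}$ has skeleton $H$, so $G_{\mathbf C}=D$. ∎

**Proof of Theorem 2 (soundness and completeness).**

Step 1 finds $H$ by Lemma 2. The last two entries of the record of a walk are the last two clusters of the walk. The sets visited by the final segments of a walk are exactly the suffixes of its record. So if an $\mathbf S$-witness has record $\rho$, appending $Y$ gives an $\mathbf S$-witness exactly when the move to $\rho\cdot Y$ is allowed, and the new record is $\rho\cdot Y$. By induction, the lists reachable from $(X)$ are the records of the $\mathbf S$-witnesses starting at $X$.

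By Theorem 1, step 2 keeps exactly $[I]$, so step 3 returns the cluster CPDAG. Its directed edges are correct because $G^*_{\mathbf C}\in[I]$. Each undirected edge takes both directions among systems with table $I$, so no sound procedure depending only on $I$ can orient it.

There are at most $n!$ acyclic orientations, enumerated through the orders of $\mathbf C$. There are at most $\binom n2 2^{n-2}$ dependencies, and $\sum_{k=1}^n n!/(n-k)!<3\,n!$ lists. Linkedness can be tabulated in $2^{O(n)}$ steps. This gives the time bound.

A shortest sequence of moves repeats no list, so witnesses can be chosen with fewer than $3\,n!$ positions. The construction in Theorem 1 then realizes any member of $[I]$ with at most $3\,n!\binom n2 2^{n-2}+1\le n^2 2^n n!$ variables per cluster. Adding isolated variables reaches any larger cluster sizes without changing the C-DAG or the table. This proves the last claim. ∎

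**Theorem 3.** *Rule $\mathscr R$ orients $X\to Y$ if and only if this edge occurs in the C-DAG of every system that has the skeleton and arcs of $G^*$ and respects $K$.*

*Proof.* Call an acyclic orientation of $H$ *consistent* if it contains $K$ and no marginally-connecting triplet is a collider. By Lemma 2, every system in the statement, including $G^*$, has a consistent C-DAG.

Conversely, let $D$ be consistent. Unroll, as disjoint paths, each cluster, each edge, and each marginally- or conditionally-connecting triplet of $D$. The resulting system has C-DAG $D$. For nonadjacent $X,Y$, the only components meeting both are the unrolled triplets $\langle X,Z,Y\rangle$. So the separators of $X,Y$ are the sets that contain every marginally-connecting middle and no conditionally-connecting middle. Definition 1 therefore returns the original arcs. It remains to show that $\mathscr R$ finds exactly the edges common to all consistent orientations.

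*Soundness.* Let $D$ be consistent. Any sink of the subgraph induced on $\mathbf U_Y$ is removable from $\mathbf U_Y$, so $Y$ is its only sink. Hence every cluster of $\mathbf U_Y$ is an ancestor of $Y$. By acyclicity, every neighbor $X\in\mathbf U_Y$ of $Y$ has $X\to Y$.

*Completeness.* List $\mathbf U_Y$ in a topological order of $G^*_{\mathbf C}$, followed by the deleted clusters in reverse order of deletion. Direct the edges of $H$ forward in this list.

Suppose this orientation is inconsistent. Then some $Z$ comes after one of its children in $K$, or after both ends of a marginally-connecting triplet with middle $Z$. If $Z\in\mathbf U_Y$, the same violation occurs in $G^*_{\mathbf C}$, which is impossible. Otherwise those earlier clusters were still present when $Z$ was deleted, so $Z$ was not removable, which is also impossible. The orientation is thus consistent, and it has $Y\to X$ for every neighbor $X\notin\mathbf U_Y$. ∎

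## C Further discussion on faithfulness

Definition 11 of [2] phrases faithfulness through that paper's own separation criterion: every observed independence must be a separation under [2, Definition 8]. The systems in Proposition 1 also satisfy this literal condition, with arcs assigned as in [2] from smallest separators.

In $G_1$, the path $X,Z,Y$ is never-connecting with no connection mark, and $X,W,Y$ is blocked by $W$. Both paths from $W$ to $Z$ are blocked by $\{X,Y\}$.

In $G_2$ and $G_3$, every cluster path from $X$ or $Z$ to $W$ ends in $\langle X,Y,W\rangle$ or $\langle Z,Y,W\rangle$. The first is never-connecting with no connection mark, and the second is blocked by $Y$. This accounts for all separators containing $Y$. The only other independence is $X\perp W$. For it, the remaining path $X,Z,Y,W$ is blocked at $\langle X,Z,Y\rangle$, whose arc is conditionally-connecting in $G_2$ and never-connecting in $G_3$.
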